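\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\title{Noise Amplification in the Bernstein Mechanism:\\ A Sharp Quasi-polynomial Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bernstein mechanism of differential privacy perturbs a function on a grid and rebuilds it with the iterated Bernstein operator $B_k^{(h)}=I-(I-B_k)^h$. Its analyses bound the norm of this operator by $2^h-1$. We ask what the norm really is, and determine it for all $k$ and $h$ up to a factor polynomial in $h$. For $k\geq\ln^3h$ it equals $h^{\frac13\ln\ln h+O(1)}$, so it is neither exponential nor polynomial. Then we apply this to Empirical Risk Minimization with $(\infty,T)$-smooth losses in the non-interactive local model. For the mechanism of Wang, Gaboardi and Xu, the dependence of the sample complexity on the dimensionality $p$ drops from $4^{p(p+1)}$ to $p^{O(p\ln\ln p)}$. Finally, we find how often bootstrap bias correction can be iterated on $k$ Bernoulli samples. For functionals that are Lipschitz in the Fisher metric, the worst-case bias switches from vanishing to diverging at $k^{(3/2+o(1))/\ln\ln k}$ iterations.
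\end{abstract}

\section{Introduction}

Differential privacy \cite{dmns} protects individuals by adding noise, and the accuracy of a private algorithm depends on how much its later steps enlarge that noise. This matters most in the local model \cite{klnrs}, where every player randomizes her own message. If the protocol is also non-interactive, the server cannot return to the players to correct an estimate.

A general way to optimize in one round is to release the whole objective function. The Bernstein mechanism of Ald\`a and Rubinstein \cite{ar} releases a smooth function from noisy values on a uniform grid. Wang, Gaboardi and Xu \cite{wgx} brought it to the local model and used it for Empirical Risk Minimization (ERM). We study the quantity that controls the noise in both works.

\paragraph{Problem setting} Let $B_k$ be the Bernstein operator of degree $k$. Its iterated version of order $h$ has the form $B_k^{(h)}f=\sum_{v=0}^kf(v/k)b^{(h)}_{v,k}$ (Definition \ref{def:B}). Its norm, or Lebesgue constant, is
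\[
\Lambda_{k,h}=\|B_k^{(h)}\|_{\infty\to\infty}=\max_{y\in[0,1]}\sum_{v=0}^k|b^{(h)}_{v,k}(y)|.
\]
In dimension $p$ the operator is applied in each variable, so errors on the grid are multiplied by up to $\Lambda_{k,h}^p$. Raising $h$ reduces the bias, and $\Lambda_{k,h}$ is what one pays for it.

\paragraph{Motivation} Expanding $(I-B_k)^h$ gives $\Lambda_{k,h}\leq2^h-1$. This is the bound used in \cite{ar,wgx,wgsx}, and we know of no subexponential bound that is uniform in $k$. With $h=p$ it leads to the following result.

\begin{theorem}[\cite{wgx,wgsx}]\label{thm:old}
For $(\infty,T)$-smooth losses, the Local Bernstein Mechanism reaches excess empirical risk $\alpha$ with $\tilde O(4^{p(p+1)}D_p^2\,p\,\epsilon^{-2}\alpha^{-4})$ players, where $D_p$ depends only on $p$.
\end{theorem}

Simple comparisons do not tell us whether $2^h$ is close to the truth. The spectrum of $B_k$ lies in $[0,1]$, and for a self-adjoint operator with this spectrum there would be no growth at all. However, as $h\to\infty$, $B_k^{(h)}$ tends to Lagrange interpolation at equispaced nodes \cite{sevy}, whose norm is $2^{k-o(k)}$ \cite{tw}. This raises three questions. $(i)$ How does $\Lambda_{k,h}$ grow? $(ii)$ Does the factor $4^{p(p+1)}$ belong to the mechanism or to its analysis? $(iii)$ How large can $h$ be before iterating does harm?

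\paragraph{Our Contributions}
\begin{enumerate}
\item For all $k\geq1$ and $h\geq3$ we prove
\[
\Lambda_{k,h}=h^{\frac13\ln m+O(1)},\qquad m=\Big\lceil\min\big\{\ln h,\sqrt{k/\ln h}\big\}\Big\rceil,
\]
where $O(1)$ is bounded by a universal constant. In particular $\sup_k\Lambda_{k,h}=h^{\frac13\ln\ln h+O(1)}$.
\item Next, we replace $4^{p(p+1)}D_p^2$ in Theorem \ref{thm:old} by $p^{(\frac23\ln\ln p+O(1))p}$, for the same mechanism. We also show that the variance of the released function really contains the factor $\Lambda_{k,h}^{2p}$.
\item Finally, we apply the result to the iterated bootstrap, whose bias is given by the same operator, and locate the number of iterations at which it breaks down.
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Quantity & From the bound $2^h-1$ & \textbf{This Paper}\\ \hline
$\Lambda_{k,h}$ for $k\geq\ln^3h$ & at most $2^h-1$ & $h^{\frac13\ln\ln h+O(1)}$ (tight)\\ \hline
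Players for ERM, $h=p$ & $\tilde O(4^{p(p+1)}D_p^2p\epsilon^{-2}\alpha^{-4})$ & $\tilde O(p^{(\frac23\ln\ln p+O(1))p}\epsilon^{-2}\alpha^{-4})$\\ \hline
Safe bootstrap iterations & $\Theta(\ln k)$ & $k^{(3/2-o(1))/\ln\ln k}$ (tight)\\ \hline
\end{tabular}
\caption{Comparison with the previous bound and its consequences.}\label{tab}
\end{table}

Table \ref{tab} summarizes the results. Complete proofs are in the Appendix.

\section{Related Works}

Smith, Thakurta and Upadhyay \cite{stu} began the study of interaction in locally private convex optimization. Dagan and Feldman \cite{df} proved exponential lower bounds for one round, and Edmonds, Nikolov and Ullman \cite{enu} characterized one-round query release by factorization norms. The works closest to ours are \cite{ar,wgx,wgsx}, whose mechanism we analyze.

The operators $B_k^{(h)}$ go back to Micchelli \cite{mic}. Their rates of approximation for fixed $h$ were studied in \cite{mic,gz}, and their limit for fixed $k$ by Sevy \cite{sevy}. Cooper and Waldron \cite{cw} described the eigenfunctions of $B_k$. Jiao and Han \cite{jh} used this theory to analyze the iterated bootstrap \cite{hm} in the binomial model, and showed that iterating without end can make the bias diverge. Our estimates are uniform in both parameters and show when this begins.

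Several of our tools are classical. The recurrence in Lemma \ref{lem:rec} is that of the Hahn polynomials, which are the Bernstein coefficients of Jacobi polynomials \cite{cie}. Comparing such a recurrence with Chebyshev's by variation of constants is standard in scattering theory \cite{gc}. The operator in \eqref{eq:beta} is Stancu's beta operator of the second kind \cite{sta}. Lemma \ref{lem:cut} is a weighted form of Bernstein's ellipse argument, and Lemma \ref{lem:bias} iterates a known estimate for derivatives (see Floater \cite{flo}).

\section{Preliminaries}

\paragraph{Differential privacy in the local model.} There are $n$ players with records $x_1,\dots,x_n$, which form a dataset $D$.

\begin{definition}[\cite{klnrs}]
A protocol is non-interactive $\epsilon$-LDP if each player $i$ sends one message $Q_i(x_i)$, and $\Pr[Q_i(x)\in S]\leq e^\epsilon\Pr[Q_i(x')\in S]$ for all records $x,x'$ and events $S$.
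\end{definition}

\paragraph{Bernstein polynomials and approximation.} Operators act on bounded functions on $[0,1]$.

\begin{definition}[\cite{mic}]\label{def:B}
Let $B_kf(y)=\E f(X/k)$ with $X\sim\mathrm{Bin}(k,y)$, and $B_k^{(h)}=I-(I-B_k)^h$. We write $b^{(h)}_{v,k}(y)$ for the coefficient of $f(v/k)$ in $B_k^{(h)}f(y)$.
\end{definition}

\begin{definition}
A function on $[0,1]^p$ is $(r,T)$-smooth if its partial derivatives of orders $0,\dots,r$ are continuous and at most $T$ in absolute value. It is $(\infty,T)$-smooth if this holds for all $r$.
\end{definition}

\paragraph{Our settings} As in \cite{wgx}, the constraint set $\mathcal C\subseteq[0,1]^p$ is closed and each loss $\ell(\cdot,x)$ maps $[0,1]^p$ to $[0,1]$. We write $\hat L(\theta)=\frac1n\sum_i\ell(\theta,x_i)$ and $\mathrm{Err}_D(\theta)=\hat L(\theta)-\min_{\mathcal C}\hat L$. The letters $C,c$ are positive universal constants that may change between occurrences. The Chebyshev polynomial $T_j$ is taken in the variable $u=1-2y$, so that $T_j=\cos j\vartheta$ for $y=\sin^2(\vartheta/2)$. For $s\geq1$ and $h\geq3$ we put
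\[
m(k,s)=\big\lceil\min\{s,\sqrt{k/s}\}\big\rceil,\qquad M_{k,h}=h^{\frac13\ln m(k,\ln h)}.
\]

\section{Norm of the Iterated Bernstein Operator}\label{sec:norm}

\begin{theorem}\label{thm:main}
For all $k\geq1$ and $h\geq3$, we have $h^{-C}M_{k,h}\leq\Lambda_{k,h}\leq h^CM_{k,h}$.
\end{theorem}

\begin{corollary}
If $k\geq\ln^3h$, then $\Lambda_{k,h}=h^{\frac13\ln\ln h+O(1)}$. If $\ln h\leq k\leq\ln^3h$, then $\Lambda_{k,h}=h^{\frac16\ln(k/\ln h)+O(1)}$. As $h\to\infty$, the norm is polynomial in $h$ if and only if $k=O(\ln h)$.
\end{corollary}

We prove each half in a stronger form. The upper bound covers other combinations of the iterates of $B_k$, and the lower bound is attained by one Chebyshev polynomial.

\begin{theorem}\label{thm:up}
Let $F$ be a polynomial of degree at most $h$ with $|F(z)|\leq1$ on the disc $|1-z|\leq1$. Then $\|F(B_k)\|_{\infty\to\infty}\leq h^CM_{k,h}$.
\end{theorem}

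\begin{theorem}\label{thm:low}
There is a universal $m_0$ such that, if $m(k,\ln h)\geq m_0$, then some $1\leq l\leq\sqrt{2k\ln h}$ satisfies $\|(I-B_k)^hT_l\|_\infty\geq h^{-C}M_{k,h}$.
\end{theorem}

Theorem \ref{thm:main} follows from these two. Indeed, $\Lambda_{k,h}$ differs from $\|(I-B_k)^h\|_{\infty\to\infty}$ by at most $1$, and $\Lambda_{k,h}\geq1$. The last inequality also covers the case $m(k,\ln h)<m_0$.

Informally, the exponent arises as follows. The eigenvalue of $B_k$ in degree $J$ is about $e^{-s}$ with $s=J^2/(2k)$, so $(I-B_k)^h$ changes from $0$ to $1$ near $s=\ln h$. The inverse of $B_k$ multiplies $T_J$ by about $e^s$ and also creates terms of lower degree. When the inverse is applied repeatedly, these terms contribute a further factor $e^{s/(3w)}$ at the $w$-th application, for $w$ up to about $m(k,s)$. The harmonic sum then gives $m(k,s)^{s/3}$.

\section{Sample Complexity of the Local Bernstein Mechanism}\label{sec:erm}

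\begin{algorithm}[h]
\caption{Local Bernstein Mechanism \cite{wgx}}\label{alg}
\begin{algorithmic}[1]
\State {\bfseries Input:} records $x_1,\dots,x_n$, loss $\ell$, parameters $\epsilon,k,h$.
\For{each player $i$ and each $v\in\{0,\frac1k,\dots,1\}^p$}
\State Send $\ell(v,x_i)+\mathrm{Lap}((k+1)^p/\epsilon)$.
\EndFor
\State The server averages the reports at each $v$ and applies $B_k^{(h)}$ in every variable to get $\tilde L$.
\State Output $\theta_{\mathrm{priv}}\in\arg\min_{\mathcal C}\tilde L$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} is $\epsilon$-LDP by composition. To use a large order $h$, we also need an explicit value for the approximation constant $D_h$ that enters Theorem \ref{thm:old}.

\begin{lemma}\label{lem:bias}
If $f:[0,1]\to\mathbb R$ is $(2h,T)$-smooth, then $\|f-B_k^{(h)}f\|_\infty\leq T(h^2/(2k))^h$.
\end{lemma}

\begin{theorem}\label{thm:erm}
Let every $\ell(\cdot,x)$ be $(\infty,T)$-smooth with $T\geq1$. Let $\alpha,\beta,\epsilon\in(0,1]$, $h\geq3$ and $k=\lceil\frac{h^2}2(8pT/\alpha)^{1/h}\rceil$. Then $\|\tilde L-\hat L\|_\infty\leq\alpha/2$ and $\mathrm{Err}_D(\theta_{\mathrm{priv}})\leq\alpha$ with probability at least $1-\beta$, provided that
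\[
n\geq h^{(\frac23\ln\ln h+C)p}\Big(\frac{8pT}\alpha\Big)^{2p/h}\frac{\ln(2T/(\alpha\beta))}{\epsilon^2\alpha^2}.
\]
Conversely, on any dataset, $\sup_{\theta\in[0,1]^p}\E(\tilde L(\theta)-\hat L(\theta))^2\leq\alpha^2$ requires $n\geq h^{(\frac23\ln\ln h-C)p}\epsilon^{-2}\alpha^{-2}$.
\end{theorem}

\begin{corollary}
With $h=p\geq3$, it suffices to have $\tilde O(p^{(\frac23\ln\ln p+C)p}T^2\epsilon^{-2}\alpha^{-4})$ players. With $h=\lceil\ln(8pT/\alpha)\rceil$, it suffices to have $h^{(\frac23\ln\ln h+C)p}\ln(2/\beta)\epsilon^{-2}\alpha^{-2}$ players.
\end{corollary}

So the factor $4^{p(p+1)}$ comes from the analysis. In the same way, Theorem \ref{thm:main} replaces the factor $2^h-1$ per coordinate in the central mechanism of \cite{ar}. The converse above concerns the function released by Algorithm \ref{alg}. We do not claim that this algorithm is minimax optimal for ERM, and other reconstructions, such as interpolation at Chebyshev nodes, have smaller norms.

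\section{Iterated Bootstrap Bias Correction}\label{sec:boot}

Suppose that we observe $X\sim\mathrm{Bin}(k,y)$ and want to estimate $f(y)$. Correcting $f(X/k)$ by the bootstrap $h-1$ times gives $\hat f_h=\sum_{i<h}((I-B_k)^if)(X/k)$, and $\E\hat f_h=B_k^{(h)}f(y)$ \cite{jh}. For a class $\mathcal F$, let
\[
\mathrm{Bias}_{k,h}(\mathcal F)=\sup_{f\in\mathcal F}\sup_{y\in[0,1]}|\E\hat f_h-f(y)|.
\]
Let $\mathcal H$ be the class of functions that are $1$-Lipschitz in $\vartheta=2\arcsin\sqrt y$, that is, in the Fisher metric. It contains $\sqrt y$ and $|y-\frac12|$. Let $\mathcal S_r$ be the class of $(2r,1)$-smooth functions.

\begin{theorem}\label{thm:boot}
Fix $\kappa>0$ and an integer $r\geq1$, and let $h=\lceil k^{\kappa/\ln\ln k}\rceil$. As $k\to\infty$,
\[
\mathrm{Bias}_{k,h}(\mathcal H)=k^{\frac\kappa3-\frac12+o(1)},\qquad
k^{\frac\kappa3-2r-o(1)}\leq\mathrm{Bias}_{k,h}(\mathcal S_r)\leq k^{\frac\kappa3-r+o(1)}.
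\]
\end{theorem}

Thus the bias over $\mathcal H$ vanishes for $\kappa<3/2$ and diverges for $\kappa>3/2$. The bootstrap can be iterated more than any power of $\ln k$ times. Yet for every fixed smoothness it fails after $k^{o(1)}$ iterations, although the smallest positive eigenvalue $k!/k^k$ of $B_k$ is felt only after $e^{k-o(k)}$ of them.

\section{Conclusion and Discussion}

We determined the norm of the iterated Bernstein operator up to a factor $h^{O(1)}$, and derived consequences for private ERM and for the bootstrap. We did not optimize the constant in this factor, so our bounds say little for small $h$. It would be interesting to find its exact value, especially for $k=O(\ln h)$, where it is the leading term. The corresponding question for the multinomial Bernstein operator on the simplex is also left open.

\appendix
\section{Details in Section \ref{sec:norm}}

\subsection{The Bernstein Operator in the Chebyshev Basis}

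Write $B=B_k$, let $\Pi_j$ be the polynomials of degree at most $j$, and let $\lambda_j=\prod_{i<j}(1-i/k)$ for $0\leq j\leq k$. The factorial moments of the binomial distribution show that $B$ has an inverse $A$ on $\Pi_k$, given by
\begin{equation}\label{eq:inv}
Ay^j=\frac{ky(ky-1)\cdots(ky-j+1)}{k(k-1)\cdots(k-j+1)}.
\end{equation}
So $B$ preserves each $\Pi_j$, and its spectrum is $\{0,\lambda_0,\dots,\lambda_k\}$. From $-\ln(1-t)\geq t$ and $-\int_0^x\ln(1-t)\,dt\leq(x^2+x^3)/2$ we have
\begin{equation}\label{eq:lam}
\frac{j(j-1)}{2k}\leq\ln\frac1{\lambda_j}\leq\frac{j^2}{2k}\Big(1+\frac jk\Big).
\end{equation}
Put $R_j=\lambda_jAT_j$, and define operators on $\Pi_k$ by $VT_j=R_j$ and $\Delta T_j=\lambda_jT_j$. In the Chebyshev basis $V$ is upper triangular with unit diagonal, and
\[
B=\Delta V^{-1},\qquad A=V\Delta^{-1}.
\]

\begin{lemma}\label{lem:rec}
We have $R_0=1$, $R_1=u$ and, for $1\leq i<k$,
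\[
R_{i+1}=2uR_i-(1-\gamma_i)R_{i-1},\qquad\gamma_i=\frac{i(i-1)}{k^2}-\frac1k.
\]
\end{lemma}

\begin{proof}
Differentiating the binomial probabilities gives $B(uf)=uBf+\frac{1-u^2}k\frac d{du}Bf$. Take $f=AT_i$ and use $(1-u^2)T_i'=\frac i2(T_{i-1}-T_{i+1})$. Then
$B(2uAT_i)=(1-\frac ik)T_{i+1}+(1+\frac ik)T_{i-1}$.
Apply $\lambda_iA$ and note that $(1+\frac ik)(1-\frac{i-1}k)=1-\gamma_i$.
\end{proof}

For $q=\sum_lq_lT_l$ and $\delta>0$, let $|q|_\delta=\sum_l|q_l|\cosh(l\delta)$. This norm is submultiplicative, since $2T_iT_j=T_{i+j}+T_{|i-j|}$.

\begin{lemma}\label{lem:cosh}
Let $j\leq k$ and $g=\big(\frac{j^3}{3k^2}+\frac jk\big)/(e^{2\delta}-1)$. The polynomials $(V^{\pm1}-I)T_j$ have degree at most $j-2$, and
\[
|(V-I)T_j|_\delta\leq e^{j\delta}(e^g-1),\qquad|(V^{-1}-I)T_j|_\delta\leq e^{j\delta}(e^{6g}-1).
\]
\end{lemma}

\begin{proof}
Let $U_i$ be the Chebyshev polynomial of the second kind. Its coefficients in the basis $(T_l)$ are nonnegative, so $|U_i|_\delta=\sinh((i+1)\delta)/\sinh\delta\leq e^{(i+2)\delta}/(e^{2\delta}-1)$. Variation of constants in Lemma \ref{lem:rec} gives
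\[
R_j-T_j=\sum_{i=1}^{j-1}\gamma_iU_{j-1-i}R_{i-1}.
\]
Put $r_j=e^{-j\delta}|R_j-T_j|_\delta$ and $t_i=|\gamma_i|/(e^{2\delta}-1)$. Then $r_j\leq\sum_{i=1}^{j-1}t_i(1+r_{i-1})$, and by induction $1+r_j\leq\prod_{i=1}^{j-1}(1+t_i)\leq e^g$.

For the inverse, define $GT_0=0$ and $GT_i=\gamma_iT_{i-1}$. Checking on the basis $(R_i)$ shows that $V^{-1}(2uq)=(2u-G)V^{-1}q$ on $\Pi_{k-1}$. Hence $S_i=V^{-1}T_i$ satisfies $S_{i+1}=2uS_i-S_{i-1}-GS_i$, and
\[
S_j-T_j=-\sum_{i=1}^{j-1}U_{j-1-i}\,GS_i.
\]
On $\Pi_{j-1}$ we have $|Gq|_\delta\leq2e^{-\delta}(\frac{j^2}{k^2}+\frac1k)|q|_\delta$. So the same induction applies with every $t_i$ replaced by $2(\frac{j^2}{k^2}+\frac1k)/(e^{2\delta}-1)\leq6g/j$.
\end{proof}

For an integer $w\geq0$, let $\|q\|_{[w]}=\sum_l|q_l|\lambda_l^{-w}$. We use the same symbol for the induced operator norm. Note that $\|q\|_\infty\leq\|q\|_{[0]}$.

\begin{lemma}\label{lem:scale}
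Let $s\geq1$, $J\leq k$, $J^2\leq2ks$ and $m=m(k,s)$. On $\Pi_J$, for every $w\geq1$,
\begin{align}
\|V-I\|_{[w]}&\leq\frac{Cs}w\exp\Big(\frac s{3w}+\frac{Cs}{w^2}\Big),\label{eq:sharp}\\
\|V^{\pm1}-I\|_{[w]}&\leq\frac{Cs}w\exp\Big(C\min\Big\{\frac sw,\frac{sm}{w^2}\Big\}\Big).\label{eq:crude}
\end{align}
\end{lemma}

\begin{proof}
Fix $2\leq j\leq J$ and $q=(V^{\pm1}-I)T_j$. We must bound $\sum_{l\leq j-2}|q_l|(\lambda_j/\lambda_l)^w$. With $d=j-l$,
\begin{equation}\label{eq:gap}
\ln\frac{\lambda_l}{\lambda_j}\geq\frac{d(2j-d-1)}{2k}\geq\frac{dj}k\max\Big\{1-\frac dj,\frac14\Big\}.
\end{equation}
Take $\delta=vj/k$ in Lemma \ref{lem:cosh}, where $v>0$. Then $\sum_l|q_l|e^{-d\delta}$ is at most $2ge^g$ for $V$ and at most $12ge^{6g}$ for $V^{-1}$. Since $e^{2\delta}-1\geq\max\{2\delta,2\delta^2\}$,
\[
g\leq\min\Big\{\frac{j^2}{6kv},\frac j{6v^2}\Big\}+\frac1{2v}.
\]

By \eqref{eq:gap} we may use $v=w/4$ for all terms. Then $g\leq Cs/w$. Also $g\leq C+Csm/w^2$, because $j\leq\sqrt2\,s\sqrt{k/s}$ and $s/w\leq1+s^2/w^2$. This proves \eqref{eq:crude}, and also \eqref{eq:sharp} for $w<8$.

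For \eqref{eq:sharp} with $w\geq8$, split the sum. If $d\leq4j/w$, then \eqref{eq:gap} allows $v=w-4$. Here $g\leq Cs/w$ and $g\leq\frac s{3w}+\frac{Cs}{w^2}+C$, as required. If $d>4j/w$, then $w\ln(\lambda_l/\lambda_j)\geq\frac{wdj}{8k}+\frac{j^2}{2k}$. We use $v=w/8\geq1$, for which $g\leq\frac{j^2}{6k}+\frac12$. These terms add at most $2ge^{g-j^2/(2k)}\leq Cs/w$.
\end{proof}

Use \eqref{eq:sharp} for $w<m$ and \eqref{eq:crude} for $w\geq m$. Since $\sum_{w\geq m}sm/w^2\leq2s$, for all $r\geq0$ we get
\begin{equation}\label{eq:prod}
\prod_{w=1}^r\|V-I\|_{[w]}\leq\frac{(Cs)^r}{r!}e^{Cs}m^{s/3},\qquad
\prod_{w=m}^{m+r-1}\|V^{-1}-I\|_{[w]}\leq\frac{(Cs)^r}{r!}e^{Cs}.
\end{equation}
Similarly, since $\prod_{w=1}^r(1+b/w)=\binom{b+r}r\leq2^{b+r}$ for integers $b\geq0$,
\begin{equation}\label{eq:prodV}
\prod_{w=m}^{m+r-1}\|V\|_{[w]}\leq e^{C(s+r)}.
\end{equation}

\begin{lemma}\label{lem:res}
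In the setting of Lemma \ref{lem:scale}, let $z\neq0$ satisfy $|z-\lambda_l|\geq\frac14\max\{|z|,\lambda_l\}$ for all $l\leq J$. Then on $\Pi_J$,
\[
\|(z-B)^{-1}\|_{[0]}\leq e^{Cs}m^{s/3}\max\{1,|z|/\lambda_J\}^m.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lam}, $1/\lambda_J\leq e^{2s}$. With \eqref{eq:crude} for $w=1$, this shows that $V^{\pm1}$, $B$ and $(z-\Delta)^{-1}$ have $[0]$-norm at most $e^{Cs}$.

Split the degrees into a low block, where $\lambda_l\geq|z|$, and a high block, where $\lambda_l<|z|$. All our matrices are block triangular. So $B=\Delta V^{-1}$ and the bounds \eqref{eq:prod} hold within each diagonal block. Let $\|q\|_w'=\sum_l|q_l|(|z|/\lambda_l)^w$, which induces the same operator norm as $\|\cdot\|_{[w]}$.

On the low block put $X=z(z-\Delta)^{-1}$. Then
\[
z-B=(z-\Delta)\big(I+X(V-I)\big)V^{-1}.
\]
The entries of $X$ are at most $4|z|/\lambda_l$ in modulus, so $\|Xq\|'_{w-1}\leq4\|q\|'_w$. Also $\|q\|'_r\leq\|q\|'_0$ on this block. Hence $\|(X(V-I))^r\|_{[0]}\leq4^r\prod_{w=1}^r\|V-I\|_{[w]}$. By \eqref{eq:prod} and the Neumann series, the inverse on this block has norm at most $e^{Cs}m^{s/3}$.

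On the high block put $Y=\Delta(z-\Delta)^{-1}$. Then
\[
z-B=(z-\Delta)\big(I-Y(V^{-1}-I)\big).
\]
Now $\|Yq\|'_{w+1}\leq4\|q\|'_w$. On this block $\|q\|'_0\leq\|q\|'_{m+r}$ and $\|q\|'_m\leq(|z|/\lambda_J)^m\|q\|'_0$. Hence
\[
\|(Y(V^{-1}-I))^r\|_{[0]}\leq(|z|/\lambda_J)^m\,4^r\prod_{w=m}^{m+r-1}\|V^{-1}-I\|_{[w]},
\]
and the inverse on this block has norm at most $e^{Cs}(|z|/\lambda_J)^m$.

The off-diagonal block of $(z-B)^{-1}$ is the product of these two inverses with a block of $B$ between them. The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}

We have to pass from Chebyshev coefficients to the supremum norm without losing a power of $k$. We do this by localizing in the angle $\vartheta\in[0,\pi]$, where $y=\sin^2(\vartheta/2)$.

The relative entropy between Bernoulli laws with angles $\vartheta'$ and $\vartheta$ is at least $-2\ln\cos\frac{\vartheta'-\vartheta}2\geq(\vartheta'-\vartheta)^2/4$, by Jensen's inequality. So if $\vartheta'$ is the angle of $\mathrm{Bin}(k,y)/k$, the Chernoff bound gives
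\begin{equation}\label{eq:step}
\Pr[|\vartheta'-\vartheta|\geq t]\leq2e^{-kt^2/4}.
\end{equation}
Fix $\vartheta_0\in[0,\pi]$. Let $\rho(\vartheta)=(1+\sqrt k|\vartheta-\vartheta_0|/h^2)^{-1}$ on $[0,\pi]$, extended to be even and $2\pi$-periodic, and let $\|f\|_\rho=\sup|f|/\rho$. We have
\begin{equation}\label{eq:weight}
\rho(\vartheta+t)\leq\rho(\vartheta)(1+\sqrt k|t|/h^2).
\end{equation}
Together with \eqref{eq:step}, this gives $\|B\|_\rho\leq C$.

\begin{lemma}\label{lem:cut}
If $\sqrt k\leq J<k$, then $B=P+E$, where $P$ has range in $\Pi_J$ and
\[
\|E\|_\rho\leq C\Big(1+\frac J{h^2\sqrt k}\Big)e^{-J^2/(2k)}.
\]
\end{lemma}

\begin{proof}
Let $\|f\|_\rho\leq1$ and $\delta=J/k$. Write $g(\vartheta)=Bf(\sin^2\frac\vartheta2)=\sum_{|l|\leq k}g_le^{\ii l\vartheta}$, where $g_l=g_{-l}$. At the complex angle $\vartheta-\ii\delta$ we have $|y|=\frac12(\cosh\delta-\cos\vartheta)$ and $|1-y|=\frac12(\cosh\delta+\cos\vartheta)$. Therefore
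\[
|g(\vartheta-\ii\delta)|\leq(\cosh\delta)^k\,(B|f|)(\sin^2\tfrac{\tilde\vartheta}2)\leq Ce^{k\delta^2/2}\rho(\tilde\vartheta),\qquad\cos\tilde\vartheta=\frac{\cos\vartheta}{\cosh\delta}.
\]
Write $1/\cosh\delta=\cos b$ with $0\leq b\leq\delta$. Then $\cos\tilde\vartheta$ is the average of $\cos(\vartheta\pm b)$, so we can choose $\tilde\vartheta$ with $|\tilde\vartheta-\vartheta|\leq\delta$.

Fix a smooth $\chi$ that is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put $r(\vartheta)=\sum_lg_l\chi((l-J)\delta)e^{\ii l\vartheta}$ and $Ef=r(\vartheta)+r(-\vartheta)$. As $J\delta\geq1$, only positive $l$ occur in $r$, and so $Bf-Ef\in\Pi_J$. The function $\chi(t)e^{-t}$ is a Schwartz function. Hence it equals $\int\phi(v)e^{\ii vt}dv$ for a fixed Schwartz function $\phi$, and
\[
r(\vartheta)=e^{-J\delta}\int\phi(v)e^{-\ii vJ\delta}g(\vartheta+v\delta-\ii\delta)\,dv.
\]
By \eqref{eq:weight}, $|r(\vartheta)|\leq Ce^{-J\delta+k\delta^2/2}(1+\sqrt k\delta/h^2)\rho(\vartheta)$, which is the claim.
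\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Write $\xi=\ln h$ and $M=M_{k,h}=m(k,\xi)^{\xi/3}$. Let $\Sigma=\{|z|\leq\sqrt2,\ |\arg z|\leq\pi/6\}$, and let $z$ lie on the boundary of $\Sigma\cup\{|z|\leq1/h\}$. This contour surrounds $[0,1]$. On it, $|z|\geq1/h$ and $|z-\lambda|\geq\frac14\max\{|z|,\lambda\}$ for all $\lambda\in[0,1]$. Also $|1-z|\leq1+1/h$, so $|F(z)|\leq(1+1/h)^h\leq e$.

For a large constant $C_0$, set
\[
s=1+\ln(C_0/|z|),\qquad J=\min\big\{k,\lceil\sqrt{2k(s-1)}\rceil\big\}.
\]
Then $J^2\leq2ks$ and $s\leq\xi+C$. If $J=k$, take $P=B$ and $E=0$. Otherwise Lemma \ref{lem:cut} gives $\|E\|_\rho\leq C\sqrt{\ln C_0}\,|z|/C_0$ with $C$ independent of $C_0$. We fix $C_0$ so that this is at most $|z|/2$. In both cases $\|P\|_\rho\leq C$, $\|(z-E)^{-1}\|_\rho\leq2h$, and
\begin{equation}\label{eq:resid}
(z-B)^{-1}=(z-E)^{-1}+(z-B)^{-1}P(z-E)^{-1}.
\end{equation}

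We apply Lemma \ref{lem:res} on the range of $P$, using three facts.
\begin{itemize}
\item By \eqref{eq:lam}, $\ln(|z|/\lambda_J)\leq C+sJ/k\leq Cs/m(k,s)$, since $J/k\leq\min\{1,\sqrt{2s/k}\}$.
\item Since $s\leq\xi+C$, we have $m(k,s)\leq C\sqrt{\xi/s}\;m(k,\xi)$, and so $m(k,s)^{s/3}\leq h^CM$.
\item For $q\in\Pi_J$, Cauchy--Schwarz and $\int_0^\pi\rho^2\leq2h^2/\sqrt k$ give
$\|q\|_{[0]}\leq C\sqrt J\,\|q\|_{L^2(d\vartheta)}\leq Cs^{1/4}h\|q\|_\rho$.
\end{itemize}
Thus \eqref{eq:resid} gives $\|(z-B)^{-1}f\|_\infty\leq h^CM\|f\|_\rho$. By Cauchy's formula, $\|F(B)f\|_\infty\leq h^CM\|f\|_\rho$.

Now let $\|f\|_\infty\leq1$. Write $f=f_1+f_2$, where $f_1$ is the restriction of $f$ to $|\vartheta-\vartheta_0|\leq2h^2/\sqrt k$. Then $\|f_1\|_\rho\leq3$. By \eqref{eq:step}, the Markov chain with kernel $B$ makes a step longer than $2\sqrt{h/k}$ with probability at most $2e^{-h}$. So $|B^if_2|\leq2he^{-h}$ at $\vartheta_0$ for all $i\leq h$. The coefficients of $F$ in powers of $1-z$ are at most $1$ in modulus, so its coefficients in powers of $z$ have absolute sum at most $2^{h+1}$. Hence $|F(B)f_2|\leq C$ at $\vartheta_0$. As $\vartheta_0$ was arbitrary, the theorem follows.
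\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

Let $\xi=\ln h$, $m=m(k,\xi)\geq m_0$ and $M=m^{\xi/3}$. Taking $m_0$ large makes both $\xi$ and $k/\xi$ large. No other constant below depends on $m_0$. Let $J\leq k$ be the largest degree with $\lambda_J\geq\xi/h$, and put $\sigma=J/k$ and $a=J^2/(6k)$. By \eqref{eq:lam} and the maximality of $J$,
\[
J^2\leq2k\xi,\qquad\sigma\leq\frac2m,\qquad\frac\xi h\leq\lambda_J\leq\frac{2\xi}h,\qquad\xi-\ln(2\xi)-\frac{2\xi}m\leq3a\leq\xi.
\]
In particular $a\geq\xi/4$, $m\leq2\xi$, $m^2\leq4\sqrt{k\xi}\leq4J$ and $m^a\geq Me^{-C\xi}$.

We work outside the interval, at $y<0$, that is, at $u=\cosh\delta>1$. There $A$ is a positive operator. Indeed, let $\Gamma_1,\Gamma_2$ be independent Gamma variables with shapes $-ky$ and $k+1$ and unit scale. Comparing their moments with \eqref{eq:inv} gives, in the variable $y$,
\begin{equation}\label{eq:beta}
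Aq(y)=\E\,q(-\Gamma_1/\Gamma_2)\qquad(q\in\Pi_k,\ y<0).
\end{equation}
So $A$ preserves inequalities between polynomials that hold for all $u>1$. From now on polynomials are evaluated in the variable $u$.

\begin{lemma}\label{lem:growth}
For $1\leq j\leq J$ and $\delta=v\sigma$ with $v\geq1$, we have $R_j(\cosh\delta)\geq ce^{j\delta}$ and
\[
\ln R_j(\cosh\delta)\geq j\delta+\frac{a(j/J)^3}v-\frac{C\xi}{v^3}-\frac{C\xi}m.
\]
\end{lemma}

\begin{proof}
Let $\eta=1-e^{-2\delta}\geq\min\{v\sigma,\frac12\}\geq\sigma$, so that $k\eta^2\geq k\sigma^2=6a\geq16$. Write $R_i/R_{i-1}=e^\delta(1+x_i)$ at $u=\cosh\delta$. By Lemma \ref{lem:rec},
\begin{equation}\label{eq:ricc}
x_1=-\eta/2,\qquad x_{i+1}(1+x_i)=(1-\eta)(x_i+\gamma_i).
\end{equation}
If $x_i\geq-3\eta/4$, then $0<\frac{1-\eta}{1+x_i}\leq1-\frac\eta4$. Since $-1/k\leq\gamma_i\leq\sigma^2$, induction gives, for $i\leq J$,
\[
-\frac{3\eta}4\leq-\frac\eta2\Big(1-\frac\eta4\Big)^{i-1}-\frac4{k\eta}\leq x_i\leq\frac{4\sigma^2}\eta.
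\]
The negative parts of $x_1,\dots,x_j$ therefore sum to at most $2+4\sigma/\eta\leq6$. As $R_j=e^{j\delta}\prod_{i\leq j}(1+x_i)$, the first claim follows.

The same bounds give
\[
\frac1\eta\sum_{i\leq j}x_i^2\leq C+\frac{CJ\sigma^4}{\eta^3}\leq\frac{C\xi}{v^3}+\frac{C\xi}m,
\]
and $|x_1|,|x_j|\leq4\eta$. Summing \eqref{eq:ricc} over $1\leq i<j$ yields
\[
\eta\sum_{i\leq j}x_i=(1-\eta)\sum_{i<j}\gamma_i+x_1-(1-\eta)x_j-\sum_{i<j}x_ix_{i+1}.
\]
Here $\sum_{i<j}\gamma_i\geq\frac{j^3}{3k^2}-\frac{2j}k$ and $\frac1{2\delta}-\frac12\leq\frac{1-\eta}\eta\leq\frac1{2\delta}$. Hence
\[
\frac{1-\eta}\eta\sum_{i<j}\gamma_i\geq\frac{a(j/J)^3}v-a\sigma-1.
\]
Finally $a\sigma+1\leq C\xi/m$, and $\ln(1+x)\geq x-Cx^2$ for $x\geq-3/4$. This proves the second claim.
\end{proof}

\begin{lemma}\label{lem:power}
Let $\mathcal A=\lambda_JA$. For every integer $N\geq m$, we have $\|\mathcal A^NT_J\|_\infty\geq Me^{-C(\xi+N)}$.
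\end{lemma}

\begin{proof}
Define degrees $j_m=J$ and $j_{w-1}=j_w-\lceil J/(6w^2)\rceil$ for $2\leq w\leq m$. Then $J-j_w\leq\frac J{6w}+m$. Since $m^2\leq4J$, this is at most $\min\{5J/w,J/2\}$. So $a_w=a(j_w/J)^3$ satisfies $a_w\geq\max\{a/8,\ a(1-15/w)\}$.

Choose a constant $K\geq1$ so large that, for $v\geq K$, the terms $\frac{a_w}v-\frac{C\xi}{v^3}$ in Lemma \ref{lem:growth} are at least $\frac{a_w}{v+1}$. For $\delta=v\sigma\geq K\sigma$, the bound $T_l(\cosh\delta)\leq e^{l\delta}$ and the AM--GM inequality give
\[
\ln\frac{R_{j_w}(\cosh\delta)}{T_{j_{w-1}}(\cosh\delta)}\geq\frac{av}{w^2}+\frac{a_w}{v+1}-\frac{C\xi}m\geq\frac{2a_w}w-\frac a{w^2}-\frac{C\xi}m.
\]
Moreover $\mathcal AT_j=(\lambda_J/\lambda_j)R_j$, and $\lambda_J/\lambda_{j_w}\geq(1-\sigma)^{J-j_w}\geq\exp(-\frac aw-\frac{C\xi}m)$. So for $\delta\geq K\sigma$,
\begin{equation}\label{eq:chain}
\mathcal AT_J\geq cT_J,\qquad\mathcal AT_{j_w}\geq c_wT_{j_{w-1}},\quad\text{where }c_w=\exp\Big(\frac aw-\frac{C\xi}{w^2}-\frac{C\xi}m\Big).
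\end{equation}
There is a constant $w_0\geq1$ such that $c_w\geq e^{-\xi/2}\geq2\lambda_J$ for $w_0<w\leq m$, once $m_0$ is large. Likewise $c\geq2\lambda_J$.

To extend \eqref{eq:chain} to all $u>1$, let $Z=e^{KJ\sigma}=e^{6Ka}$. Suppose that $\mathcal AT_j\geq bT_l$ for $\delta\geq K\sigma$, where $l\leq J$ and $b\geq2\lambda_J$. For $\delta<K\sigma$ we have $T_l\leq Z$, and $\mathcal AT_j\geq0$ by \eqref{eq:beta}. Hence, for all $u>1$,
\[
\mathcal A(T_j-2Z)\geq b(T_l-Z)-2\lambda_JZ\geq b(T_l-2Z).
\]
By \eqref{eq:beta} these inequalities can be iterated. Use the first one in \eqref{eq:chain} $N-m+w_0$ times, and then the second one for $w=m,\dots,w_0+1$. For all $u>1$ we obtain
\[
\mathcal A^NT_J\geq\mathcal A^N(T_J-2Z)\geq c^{N-m+w_0}\Big(\prod_{w=w_0+1}^mc_w\Big)(T_{j_{w_0}}-2Z).
\]
The product is at least $m^ae^{-C\xi}$. At $\delta=4K\sigma$, the last factor is at least $Z^2/2-2Z\geq1$. At the same point, every $q\in\Pi_J$ satisfies $|q|\leq e^{J\delta}\|q\|_\infty=Z^4\|q\|_\infty$, by Chebyshev's extremal inequality. Since $Z\leq e^{C\xi}$, the lemma follows.
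\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let
\[
H=\max_{l\leq J}\,(\lambda_l/\lambda_J)^m\|(I-B)^hT_l\|_\infty.
\]
Then $\|(I-B)^hq\|_\infty\leq H\lambda_J^m\|q\|_{[m]}$ on $\Pi_J$. From $A=V\Delta^{-1}$ we have $\|Aq\|_{[w]}\leq\|V\|_{[w]}\|q\|_{[w+1]}$. So \eqref{eq:prodV} with $s=\xi$ gives
\begin{equation}\label{eq:H}
\|(I-B)^h\mathcal A^rT_J\|_\infty\leq He^{C(\xi+r)}\qquad(r\geq0).
\end{equation}

We first show that $H$ is large. The distribution function of the negative binomial law gives the polynomial identity
\[
1=(1-z)^h\sum_{i<N}\binom{h+i-1}iz^i+\binom{h+N-1}Nz^NF(z),\qquad F(z)=N\int_0^1x^{N-1}(1-xz)^{h-1}dx.
\]
The disc $|1-z|\leq1$ is convex and contains $0$, so $F$ satisfies the hypothesis of Theorem \ref{thm:up}. Substitute $z=B$ and apply both sides to $\mathcal A^NT_J$:
\[
\mathcal A^NT_J=\sum_{i<N}\binom{h+i-1}i\lambda_J^i(I-B)^h\mathcal A^{N-i}T_J+\binom{h+N-1}N\lambda_J^NF(B)T_J.
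\]
The coefficients in the sum add up to at most $(1-\lambda_J)^{-h}\leq e^{4\xi}$. For $m\leq N\leq h$, Lemma \ref{lem:power}, \eqref{eq:H} and Theorem \ref{thm:up} give
\[
Me^{-C(\xi+N)}\leq He^{C(\xi+N)}+Me^{C\xi}(4e\xi/N)^N.
\]
Take $N=\lceil K'\xi\rceil$ with a large constant $K'\geq2$. This is at most $h$ when $m_0$ is large. The last term is then at most half of the left side, so $H\geq Me^{-C\xi}$.

Let $l$ attain the maximum in $H$, and put $t=\lambda_l/\lambda_J\geq1$. It remains to bound $t$. On $\Pi_l$ the spectrum of $B$ lies in $[\lambda_l,1]$, so we can use Cauchy's formula on the boundary of $\Sigma\cap\{|z|\geq\lambda_l/2\}$. There $|1-z|^2\leq1-(\sqrt3-\sqrt2)|z|$, and Lemma \ref{lem:res} applies with degree $l$ and $s=\xi$. Thus
\[
\|(I-B)^hT_l\|_\infty\leq Me^{C\xi}\sup_{|z|\geq\lambda_l/2}e^{-ch|z|}(2|z|/\lambda_l)^m.
\]
Put $x=2|z|/\lambda_J$, and recall that $h\lambda_J\geq\xi$ and $m\leq2\xi$. Then $H\leq Me^{C\xi}\sup_{x\geq t}(x^2e^{-cx})^\xi$. Together with $H\geq Me^{-C\xi}$, this forces $t\leq C$. Hence
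\[
\|(I-B)^hT_l\|_\infty=Ht^{-m}\geq Me^{-C\xi}.
\]
Finally $l\leq J\leq\sqrt{2k\xi}$, and $l\neq0$ because $(I-B)T_0=0$.
\end{proof}

\section{Details in Section \ref{sec:erm}}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Let $\|f\|_{C^r}=\max_{i\leq r}\|f^{(i)}\|_\infty$. For $r\leq k$, the formula for derivatives of Bernstein polynomials reads $(Bf)^{(r)}(y)=\lambda_r\E f^{(r)}(Y)$. Here $kY$ is the sum of a $\mathrm{Bin}(k-r,y)$ variable and $r$ uniform variables on $[0,1]$, all independent. We have
\[
1-\lambda_r\leq\frac{r(r-1)}{2k},\qquad|\E Y-y|\leq\frac r{2k},\qquad\E(Y-y)^2\leq\frac{r+1}{4k}.
\]
Taylor's formula gives $\|(f-Bf)^{(r)}\|_\infty\leq\frac{(r+1)^2}{2k}\|f\|_{C^{r+2}}$. This also holds for $r>k$, where $(Bf)^{(r)}=0$. Hence $\|(I-B)f\|_{C^r}\leq\frac{(r+1)^2}{2k}\|f\|_{C^{r+2}}$. Apply this for $r=0,2,\dots,2h-2$, and use $1\cdot3\cdots(2h-1)\leq h^h$.
\end{proof}

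\begin{proof}[Proof of Theorem \ref{thm:erm}]
Let $E_j$ be $(I-B)^h$ acting in the $j$-th variable, and let $\eta=(h^2/(2k))^h\leq\alpha/(8pT)$. The function $\hat L$ is $(\infty,T)$-smooth, and $E_j$ commutes with derivatives in the other variables. So Lemma \ref{lem:bias} gives $\|\prod_{j\in S}E_j\hat L\|_\infty\leq T\eta^{|S|}$ for every $S\subseteq[p]$. Expanding $\prod_j(I-E_j)$, we get
\[
\|\E\tilde L-\hat L\|_\infty\leq T((1+\eta)^p-1)\leq2pT\eta\leq\alpha/4.
\]
Let $d=(k+1)^p\leq h^{2p}(8pT/\alpha)^{p/h}$. For $n\geq\ln(2d/\beta)$, Bernstein's inequality and a union bound show that, with probability at least $1-\beta$, the averaged noise is at most $Cd\sqrt{\ln(2d/\beta)/n}/\epsilon$ at every grid point. The reconstruction multiplies this by at most $\Lambda_{k,h}^p$. Since $k\geq h^2/2\geq\ln^3h$, Theorem \ref{thm:main} gives $\Lambda_{k,h}=h^{\frac13\ln\ln h+O(1)}$. For the stated $n$ we thus have $\|\tilde L-\E\tilde L\|_\infty\leq\alpha/4$. Therefore $\mathrm{Err}_D(\theta_{\mathrm{priv}})\leq2\|\tilde L-\hat L\|_\infty\leq\alpha$.

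For the converse, let $y$ attain the maximum in $\Lambda_{k,h}$ and let $\theta=(y,\dots,y)$. The noise variables are independent, so by Cauchy--Schwarz,
\[
\mathrm{Var}\,\tilde L(\theta)=\frac{2d^2}{n\epsilon^2}\Big(\sum_vb^{(h)}_{v,k}(y)^2\Big)^p\geq\frac{2d\,\Lambda_{k,h}^{2p}}{n\epsilon^2}.
\]
The lower bound in Theorem \ref{thm:main} completes the proof.
\end{proof}

\section{Details in Section \ref{sec:boot}}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
The bias of $\hat f_h$ is $-(I-B)^hf$. For large $k$ we have $m(k,\ln h)=\lceil\ln h\rceil\to\infty$, $\ln\ln h=(1+o(1))\ln\ln k$ and $h^C=k^{o(1)}$. So $M_{k,h}=k^{\kappa/3+o(1)}$.

For $f\in\mathcal H$, \eqref{eq:step} gives $\|(I-B)f\|_\infty\leq C/\sqrt k$. For $f\in\mathcal S_r$, Lemma \ref{lem:bias} gives $\|(I-B)^rf\|_\infty\leq(r^2/(2k))^r$. The upper bounds follow from Theorem \ref{thm:up} with $F=(1-z)^{h-1}$ and $F=(1-z)^{h-r}$.

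For the lower bounds, take $l\leq k^{1/2+o(1)}$ from Theorem \ref{thm:low}. Since $T_l=\cos l\vartheta$, we have $T_l/l\in\mathcal H$. By Markov's inequality on $[0,1]$, $T_l/(2l^2)^{2r}\in\mathcal S_r$. These two functions have bias at least $k^{\kappa/3-1/2-o(1)}$ and $k^{\kappa/3-2r-o(1)}$, respectively.
\end{proof}

\end{document}
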